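# Uniqueness for the Itô signature, and kernel hedging without a clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which paths the Itô signature kernel can distinguish when neither time nor quadratic variation is added as a coordinate. The setting is model-free: we consider all level-two rough paths with non-decreasing bracket, a class containing the Itô lifts of all continuous semimartingales. Two such paths have the same signature if and only if they agree up to reparametrisation after tree-like pieces are erased and every stretch along a straight line is replaced by linear motion. This extends the Hambly–Lyons theorem beyond geometric rough paths. In particular, the Itô signature at a single date determines the Stratonovich signature and the whole curve of quadratic variations. For time-homogeneous martingale diffusions, we deduce that hedging with a Gaussian Itô signature kernel reaches the optimal quadratic error for every payoff exactly when prices never move along a line.

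## 1 Introduction

The gains of a self-financing portfolio are Itô integrals, which makes iterated Itô integrals natural features for hedging [11]. Muça Cirone and Salvi [15] formulate hedging as a minimisation over the reproducing kernel Hilbert space (RKHS) of a kernel on market histories. Alongside the usual signature kernel [17], they study the *Itô signature kernel* of two arbitrary continuous semimartingales and derive a system of three Stratonovich equations for it. A kernel strategy must take the same position after any two histories that the kernel identifies. Which histories does the Itô signature kernel identify?

For geometric signatures the answer is known. Hambly and Lyons [12] show that the signature determines a path of bounded variation up to tree-like equivalence; see [18] for a recent elementary proof. Le Jan and Qian [13] recover Brownian motion from its Stratonovich signature. Their result is extended to diffusions in [10] and to Gaussian processes in [3], while [4] also recovers the Brownian parametrisation. Boedihardjo, Geng, Lyons and Yang [5] settle the question for all weakly geometric rough paths.

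Results for non-geometric paths enlarge the data. Benth, Harang and Straum [1] add time as a coordinate in order to separate paths. Ceylan, Kwossek and Prömel [6] add time and all entries of the bracket, and obtain universality of linear functionals. Boedihardjo and Chevyrev [2] treat the branched signature, which also contains integrals against the bracket. The injectivity statement used in [15] concerns geometric, time-augmented paths. We know of no uniqueness theorem for the Itô signature itself. There are three obstacles: 1) the shuffle identity fails; 2) the path need not have a monotone coordinate; 3) tree-like equivalence is the wrong answer, as dimension one already shows.

**Contributions.** We characterise equality of signatures for all $p$-rough paths, $2<p<3$, with non-decreasing bracket (Theorem 1). No ellipticity or absolute continuity is assumed. The case of zero bracket is the theorem of [5] in this range of $p$, which we use as an input. The key observation is that the signature of $X$ determines the signature of $X$ perturbed by the drift $[X,X]\cdot v$, for every vector $v$. This drift supplies a monotone coordinate. We then characterise, within a class including time-homogeneous martingale diffusions, the models in which the Itô signature suffices for optimal quadratic hedging (Theorem 2).

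**Outline of the paper.** Section 2 treats Brownian motion by an explicit formula. Section 3 develops the general theory, and Section 4 applies it to hedging. The appendices contain background and the longer proofs.

## 2 Motivating Example - Brownian Motion

For a one-dimensional Brownian motion $B$, the iterated Itô integrals over $[0,T]$ have generating series $\exp(zB_T-z^2T/2)$. They retain only the endpoint. With a second coordinate they retain everything.

**Proposition 1.** *Let $B$ be a Brownian motion in $\mathbb R^d$, $d\ge2$, and let $i\neq j$. Let $J_{a,b}$ be the iterated Itô integral over $[0,T]$ indexed by the word $i^a\,j\,i^b$. Then for every $k\ge0$,*
$$
\int_0^T t^k\,dB^j_t=(-1)^k k!\;[y^kz^k]\;\Big(e^{-zB^i_T+z^2T/2}\sum_{a,b\ge0}J_{a,b}\,(y+z)^az^b\Big),
$$
*where $[y^kz^k]$ extracts a coefficient of a formal series. Hence the Itô signature determines $B|_{[0,T]}$ almost surely.*

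*Proof.* Put $E_t(z)=\exp(zB^i_t-z^2t/2)$, and let $U_t$ be the double sum with the integrals taken over $[0,t]$. Coefficient by coefficient,
$$dU_t=zU_t\,dB^i_t+E_t(y+z)\,dB^j_t,\qquad U_0=0.$$
Since $[B^i,B^j]=0$, variation of constants gives
$$\frac{U_T}{E_T(z)}=\int_0^T\exp\big(yB^i_t-\tfrac12y^2t-yzt\big)\,dB^j_t .$$
The coefficient of $y^kz^k$ in the integrand is $(-t)^k/k!$, which proves the formula. Integration by parts now gives all moments of the continuous function $B^j$, and these determine it. ∎

Time entered through the term $yzt$, which arose from shifting a variable by $z$. We now carry out this shift for general rough paths.

## 3 A General Theory

### 3.1 General Setting

Fix $V=\mathbb R^d$ and $p\in(2,3)$. Products in the algebra $T((V))$ of tensor series are written by juxtaposition, and $[A,B]=AB-BA$ for tensors. An element $q\in V\otimes V$ also acts as a matrix on $v\in V$, which we write $q\cdot v$.

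A *rough path* is a continuous multiplicative functional $\mathbf X_{s,t}=(1,X_{s,t},\mathbb X_{s,t})$ of finite $p$-variation. We write $S(\mathbf X)_{s,t}$, or $S_{s,t}$, for its Lyons extension (Appendix A). Its *signature* is $S_{0,T}$, and its *signature curve* is $t\mapsto S_{0,t}$. The *bracket*
$$Q_{s,t}=X_{s,t}X_{s,t}-\mathbb X_{s,t}-\mathbb X_{s,t}^\top$$
is additive. We write $X_t=X_{0,t}$ and $Q_t=Q_{0,t}$.

**Definition 1.** A rough path is *of Itô type* if $Q_{s,t}$ is positive semidefinite for all $s\le t$.

In this case we put $\rho=\operatorname{tr}Q$. Then $dQ_t=q_t\,d\rho_t$, with $q_t$ positive semidefinite of trace one. The rough path $(1,X,\mathbb X+\frac12Q)$ is weakly geometric, that is, it has zero bracket. Its extension $\bar S(\mathbf X)$ is the *Stratonovich signature*.

The Itô lift of a continuous semimartingale is almost surely of Itô type, with $Q$ its quadratic variation and $S$ its family of iterated Itô integrals ([9, Ch. 14], [6, Sect. 4]). The Itô signature kernel of [15] is
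$$K^{\text{Itô}}(\mathbf X,\mathbf Y)_{s,t}=\langle S(\mathbf X)_{0,s},S(\mathbf Y)_{0,t}\rangle_{\mathbb H},$$
where $\mathbb H$ is the Hilbert space of square-summable tensor series. Two paths are at kernel distance zero exactly when their signatures agree.

There are two ways to lose information.

*Tree-like pieces.* If $S_{a,b}=1$, then $Q_{a,b}=0$, so $Q$ is constant on $[a,b]$. The piece $\mathbf X|_{[a,b]}$ is therefore weakly geometric, and it is tree-like by [5, Thm. 1.1]. We call $\mathbf X$ *reduced* if $S_{a,b}=1$ only when $\mathbf X$ is constant on $[a,b]$.

*Straight pieces.* We call $\mathbf X$ *straight on $[a,b]$*, in the direction of a unit vector $\sigma$, if $X_{s,t}\in\mathbb R\sigma$ and $\mathbb X_{s,t}\in\mathbb R\sigma^2$ for all $[s,t]\subseteq[a,b]$. Since $\sigma$ and $\sigma^2$ commute, Lemma A.1 gives
$$S_{s,t}=\exp\big(X_{s,t}-\tfrac12Q_{s,t}\big).\tag{1}$$
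Only the total increments of a straight piece are therefore visible. We call the piece *linear* if $(X_{a,t},Q_{a,t})=\theta(t)(X_{a,b},Q_{a,b})$ for a continuous non-decreasing $\theta$ going from $0$ to $1$.

**Definition 2.** A rough path of Itô type is *taut* if it is reduced and is linear on every interval on which it is straight.

A *reparametrisation* is a composition with a continuous non-decreasing surjection of compact intervals. It preserves the signature and tautness. Two paths *agree up to reparametrisation* if they have a common reparametrisation.

**Theorem 1 (Uniqueness).** *Let $\mathbf X$ and $\mathbf Y$ be rough paths of Itô type.*

*(i) Erasing tree-like pieces from $\mathbf X$, and then making it linear on each maximal straight interval, gives a taut rough path $\mathbf X^\circ$ with the same signature.*

*(ii) $\mathbf X$ and $\mathbf Y$ have the same signature if and only if $\mathbf X^\circ$ and $\mathbf Y^\circ$ agree up to reparametrisation.*

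*Proof.* Part (i), and with it the "if" direction of (ii), is proved in Appendix C. The "only if" direction is deduced in Appendix D from Propositions 2 and 3 below. ∎

### 3.2 The Deformed Signature $Z^\varepsilon$

We write $A_{s,t}\approx B_{s,t}$ if each level of the difference is $O((w_t-w_s)^{3/p})$ for some continuous increasing function $w$. Such errors vanish when summed over partitions of vanishing mesh.

Fix $v\in V\setminus\{0\}$ and set
$$\gamma_t=Q_t\cdot v,\qquad \tau_t=\langle v,\gamma_t\rangle .$$
By positive semidefiniteness, $\tau$ is non-decreasing, and $\gamma$ is constant on every interval on which $\tau$ is constant.

For $\varepsilon\ne0$, consider the substitution
$$\varphi(x)=\varepsilon x-\varepsilon^{-1}\langle v,x\rangle1,\qquad x\in V,$$
extended multiplicatively to tensors. By the factorial decay (7), the series $\varphi(S_{s,t})=\sum_n\varphi(S^n_{s,t})$ converges absolutely at every level. Define
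$$Z^\varepsilon_{s,t}=\exp\big(\varepsilon^{-1}\langle v,X_{s,t}\rangle+\tfrac12\varepsilon^{-2}\tau_{s,t}\big)\,\varphi(S_{s,t}).\tag{2}$$
The right-hand side is a function of $S_{s,t}$ alone. The next lemma is a pathwise tensor counterpart of Girsanov's transformation and of Yor's product formula for stochastic exponentials.

**Lemma 1.** *$Z^\varepsilon$ is multiplicative, and*
$$Z^\varepsilon_{s,t}\approx1+\gamma_{s,t}+\varepsilon X_{s,t}+\varepsilon^2\mathbb X_{s,t}.\tag{3}$$
*Level $n$ of $Z^\varepsilon$ is a polynomial in $\varepsilon$ of degree at most $n$. Its constant term is level $n$ of the signature of $\gamma$, and its $\varepsilon^n$ coefficient is $S^n$.*

*Proof.* Absolute convergence and Chen's relation show that $\varphi(S)$ is multiplicative, and hence so is $Z^\varepsilon$. By (7), $\varphi(S)\approx1+\varphi(X)+\varphi(\mathbb X)$.

Drop the indices $s,t$ and put $\xi=-\varepsilon^{-1}\langle v,X\rangle$ and $\eta=\varepsilon^{-2}\tau$. Then $\varphi(X)=\varepsilon X+\xi$, and the definition of $Q$ gives
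$$\varphi(\mathbb X)=\varepsilon^2\mathbb X-(\mathbb X+\mathbb X^\top)\cdot v+\varepsilon^{-2}\langle v,\mathbb X\cdot v\rangle=\varepsilon^2\mathbb X+\varepsilon\xi X+\gamma+\tfrac12(\xi^2-\eta).$$
The terms $X,\xi$ have order $w_{s,t}^{1/p}$, and $\mathbb X,\gamma,\eta$ have order $w_{s,t}^{2/p}$. Therefore
$$1+\varphi(X)+\varphi(\mathbb X)\approx e^{\xi-\eta/2}\big(1+\gamma+\varepsilon X+\varepsilon^2\mathbb X\big),$$
which proves (3).

By Lemma A.1, $Z^\varepsilon_{s,t}$ is the limit of products of the right-hand side of (3) along partitions of $[s,t]$. Level $n$ of each product is a polynomial of degree at most $n$. These polynomials converge for every $\varepsilon\neq0$, so their coefficients converge. The constant terms come from products of $1+\gamma$, and the top coefficients from products of $1+X+\mathbb X$. Their limits are the two signatures in the statement. ∎

### 3.3 Recovering the Bracket

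**Proposition 2.** *If two rough paths of Itô type have the same signature, their brackets agree up to reparametrisation.*

*Proof.* Call the brackets $Q$ and $Q'$. By Lemma 1, the paths $Q\cdot v$ and $Q'\cdot v$ have the same signature for every $v$. The signature of $\gamma$ determines all integrals $\int\tau^k\,d\gamma$, so Lemma B.1 shows that $Q\cdot v$ and $Q'\cdot v$ have the same range.

The resulting matching of times could depend on $v$. To remove this dependence, fix $t$ and put $M_s=Q'_s-Q_t$. This is a non-decreasing family of symmetric matrices, and we have shown that $V=\bigcup_s\ker M_s$.

Suppose that $M\le M'$ have the same inertia $(n_+,n_0,n_-)$. Let $P$ be the non-negative spectral subspace of $M$, and $N$ the non-positive spectral subspace of $M'$. Then $\dim(P\cap N)\ge n_0$. For $z\in P\cap N$,
$$0\le\langle z,M\cdot z\rangle\le\langle z,M'\cdot z\rangle\le0,$$
so $M\cdot z=M'\cdot z=0$. Hence $\ker M=P\cap N=\ker M'$.

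The family $(M_s)$ therefore has only finitely many distinct kernels. Since $V$ is not a finite union of proper subspaces, some $M_s$ vanishes. Thus $Q_t$ is a value of $Q'$. Two values of $Q'$ with the same trace are equal, so $Q_t=Q'_s$ whenever their traces agree. Apply Lemma A.2 to the two traces. ∎

### 3.4 Comparing Two Paths

Let $\mathbf X$ and $\mathbf Y$ be of Itô type with the same signature. By Proposition 2 we may assume that they are defined on $[0,T]$ and have the same bracket $Q$. Put
$$D_t=S(\mathbf Y)_{0,t}^{-1}\,S(\mathbf X)_{0,t},\qquad \Delta_t=X_t-Y_t,\qquad\Sigma=\operatorname{supp}(d\rho)\cup\{0,T\}.$$

**Proposition 3.** *In this situation:*

*(i) $D_t=\exp(\Delta_t)$ for every $t\in\Sigma$.*

*(ii) $q_t=\Delta_t^2/|\Delta_t|^2$ for $d\rho$-almost every $t$ with $\Delta_t\ne0$.*

*(iii) $D_t=\bar S(\mathbf Y)_{0,t}^{-1}\,\bar S(\mathbf X)_{0,t}$ for every $t$.*

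*Proof. Step 1: $D_t$ commutes with the range of $q_t$.* Fix $v\neq0$ and put
$$D^\varepsilon_t=Z^\varepsilon(\mathbf Y)_{0,t}^{-1}\,Z^\varepsilon(\mathbf X)_{0,t}.$$
By (2), $D^\varepsilon_0=D^\varepsilon_T=1$.

Series whose level $n$ is a polynomial in $\varepsilon$ of degree at most $n$ form an algebra. It contains the inverses of its elements with scalar part $1$, and taking top coefficients is a homomorphism. Let $D^{m,k}_t$ be the coefficient of $\varepsilon^m$ at level $m+k$ of $D^\varepsilon_t$, understood as zero if an index is negative. By Lemma 1, $D^{m,0}_t$ is level $m$ of $D_t$.

Multiplicativity gives $Z^\varepsilon(\mathbf Y)_{s,t}D^\varepsilon_t=D^\varepsilon_sZ^\varepsilon(\mathbf X)_{s,t}$. Insert (3). The resulting estimate holds for every fixed $\varepsilon\ne0$, so by Lagrange interpolation it holds for each coefficient:
$$
\begin{aligned}
D^{m,k}_t-D^{m,k}_s\approx{}&D^{m,k-1}_s\gamma_{s,t}-\gamma_{s,t}D^{m,k-1}_t\\
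&+D^{m-1,k}_sX_{s,t}-Y_{s,t}D^{m-1,k}_t+D^{m-2,k}_s\mathbb X_{s,t}-\mathbb Y_{s,t}D^{m-2,k}_t .
\end{aligned}\tag{4}
$$

We show by induction on $m\ge0$ that $D^{m,k}\equiv0$ for all $k\ge1$. If this holds for smaller $m$, the second line of (4) vanishes for $k\ge1$. Summing over partitions gives
$$D^{m,k}_t=\int_0^t[D^{m,k-1}_s,d\gamma_s],\qquad D^{m,k}_T=0\qquad(k\ge1).$$
Lemma B.2(ii) yields $D^{m,1}\equiv0$, and hence $D^{m,k}\equiv0$ for all $k\ge1$.

The identity $D^{m,1}\equiv0$ says that $[D^{m,0}_t,q_t\cdot v]=0$ for $d\rho$-almost every $t$. Let $m$ range over the non-negative integers and $v$ over a basis. We find that, for $d\rho$-almost every $t$, $D_t$ commutes with every vector in the range of $q_t$.

*Step 2: proof of (i) and (ii).* Fix such a $t$ and a unit vector $\sigma$ in the range of $q_t$. By Lemma B.2(i), $D_t=f(\sigma)$ for a power series $f$.

Let $\chi:T((V))\to\mathbb R[[z]]$ be the graded homomorphism with $\chi(x)=\langle\sigma,x\rangle z$ on $V$. Formula (1), applied to the one-dimensional projection of $\mathbf X$, gives
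$$\chi(S(\mathbf X)_{0,t})=\exp\big(z\langle\sigma,X_t\rangle-\tfrac12z^2\langle\sigma,Q_t\cdot\sigma\rangle\big).$$
The same holds for $\mathbf Y$. Thus $f(z)=\chi(D_t)=\exp(z\langle\sigma,\Delta_t\rangle)$.

Level one of $D_t$ is $\Delta_t$, so $\Delta_t\in\mathbb R\sigma$ and $D_t=\exp(\Delta_t)$. This identity extends to $\operatorname{supp}(d\rho)$ by continuity, and it holds trivially at $0$ and $T$. This proves (i). Since $\sigma$ was an arbitrary unit vector in the range of $q_t$, that range is $\mathbb R\Delta_t$ whenever $\Delta_t\neq0$. This proves (ii).

*Step 3: proof of (iii).* By Step 1, $D_r$ commutes with the tensor $q_r$ for $d\rho$-almost every $r$. Hence
$$D_sQ_{s,t}-Q_{s,t}D_t=\int_s^t\big((D_s-D_r)q_r+q_r(D_r-D_t)\big)\,d\rho_r\approx0,$$
because the integrand has order $w_{s,t}^{1/p}$ and $\rho_{s,t}$ has order $w_{s,t}^{2/p}$.

We also have $\bar S_{s,t}\approx S_{s,t}+\frac12Q_{s,t}$ and $S(\mathbf Y)_{s,t}D_t=D_sS(\mathbf X)_{s,t}$. It follows that $\bar S(\mathbf Y)_{s,t}D_t\approx D_s\bar S(\mathbf X)_{s,t}$. So the path $\bar S(\mathbf Y)_{0,t}D_t\bar S(\mathbf X)_{0,t}^{-1}$ has increments $\approx0$, and is constantly equal to $1$. ∎

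### 3.5 Noteworthy Special Cases

Proposition 2, and Proposition 3(iii) at $t=T$, give the following.

**Corollary 1.** *Among rough paths of Itô type, the signature determines the Stratonovich signature, and it determines the curve $t\mapsto Q_t$ up to reparametrisation.*

The Itô lift of a semimartingale is almost surely a uniform limit of Riemann sums along a suitable sequence of partitions. Almost surely, then, it is straight on an interval exactly when the path stays in an affine line on that interval. Call a path *nowhere straight* if this happens on no interval of positive length.

**Corollary 2.** *Let $X$ be a continuous semimartingale. Suppose that almost surely $X$ is nowhere straight and $\rho$ is strictly increasing. Then, on a set of full measure, the Itô signature determines $(X-X_0,Q)$ up to reparametrisation.*

*Proof.* The lift is reduced because $\rho$ is strictly increasing. It has no straight interval of positive length, so it is taut. Apply Theorem 1. ∎

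If $\rho$ is strictly increasing and $\operatorname{rank}q_t\ge2$ for $d\rho$-almost every $t$, then $X$ is nowhere straight. The corollary also covers many processes driven by a single noise.

**Example.** Let $X_t=(B_t,(B_t)^2)$ for a real Brownian motion $B$. Its Stratonovich signature is that of an arc of the parabola, and depends only on $B_T$. Its Itô signature determines $(X,Q)$ up to reparametrisation. Since $Q^{11}_t=t$, it determines the whole parametrised path $B$.

## 4 Itô Signature Kernels for Hedging

Let $X$ now be the coordinate process on $C([0,T];V)$, with the usual augmented filtration. Let $\mathbb P$ be a law under which $X$ is a square-integrable martingale with deterministic starting point. Assume that
$$d\rho_t=c(X_t)\,dt\quad\text{for some Borel function }c>0.\tag{5}$$
This includes the time-homogeneous martingale diffusions whose diffusion matrix never vanishes.

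The kernel $K^{\text{Itô}}$ must be used non-linearly. Indeed, for Brownian motion the payoff $\int_0^T(t-T/2)\,dB^1_t$ is orthogonal to every coordinate of $S_{0,T}$. We take the operator-valued kernel
$$K(\mathbf X|_{[0,s]},\mathbf Y|_{[0,t]})=\kappa\big(S(\mathbf X)_{0,s},S(\mathbf Y)_{0,t}\big)\,\mathrm{Id},\qquad\kappa(g,h)=e^{-\|g-h\|_{\mathbb H}^2/2},$$
which requires three evaluations of $K^{\text{Itô}}$. Its RKHS $\mathcal H_K$ consists of the strategies $f(S_{0,t})$ whose components lie in the RKHS $\mathcal H_\kappa$. They are bounded.

For a payoff $\pi\in L^2(\mathbb P)$ and capital $\pi_0\in\mathbb R$, define the quadratic hedging error
$$\mathcal R(H)=\mathbb E\Big[\Big(\pi-\pi_0-\int_0^T\langle H_t,dX_t\rangle\Big)^2\Big].$$
Let $\mathcal R^*$ be its minimum over predictable $H$ with $\mathbb E\int_0^T\langle H,q\cdot H\rangle\,d\rho<\infty$.

**Theorem 2.** *Under (5), the following are equivalent.*

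*(i) $X$ is almost surely nowhere straight.*

*(ii) For all $\pi,\pi_0$, the infimum of $\mathcal R$ over $\mathcal H_K$ equals $\mathcal R^*$.*

*(iii) For all $\pi,\pi_0$, the infimum of $\mathcal R$ over the strategies $f(S_{0,t})$, with $f:\mathbb H\to V$ bounded and Borel, equals $\mathcal R^*$.*

*Proof.* Clearly (ii) implies (iii).

*(i) implies (ii).* Choose a Borel version of $(t,\omega)\mapsto S_{0,t}(\omega)$. Choose a Borel set $\Omega_0$ of full measure on which it is the signature curve of a nowhere straight lift of $X$, of Itô type and satisfying (5). On $\Omega_0$, every initial piece of the lift is taut.

Suppose that $S_{0,t}(\omega)=S_{0,t'}(\omega')$ with $\omega,\omega'\in\Omega_0$. By Theorem 1, the two histories of $(X,\rho)$ agree up to reparametrisation. Calendar time equals $\int d\rho/c(X)$, which is invariant under reparametrisation. Hence $t=t'$, and $\omega=\omega'$ on $[0,t]$.

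Blackwell's theorem [8, III.26] implies that a real Borel function on a standard Borel space, constant on the fibres of a Borel map into a Polish space, is a Borel function of that map. Thus every bounded Borel function of $(t,\omega_{\cdot\wedge t})$ equals $h(S_{0,t})$ on $[0,T]\times\Omega_0$, for some bounded Borel $h$. Such strategies are dense among the square-integrable predictable ones.

Define a finite measure on $\mathbb H$ by $\mu(A)=\mathbb E\int_0^T1_A(S_{0,t})\,d\rho_t$. By the Itô isometry,
$$\mathbb E\Big[\Big(\int_0^T\langle(h-f)(S_{0,t}),dX_t\rangle\Big)^2\Big]\le\int|h-f|^2\,d\mu .$$
It remains to see that $\mathcal H_\kappa$ is dense in $L^2(\mu)$, a standard property of Gaussian kernels (compare [7]). Let $\psi\in L^2(\mu)$ be orthogonal to $\mathcal H_\kappa$, and put $\nu(dx)=e^{-\|x\|^2/2}\psi(x)\mu(dx)$. For each $g\in\mathbb H$, the entire function $z\mapsto\int e^{z\langle g,x\rangle}\nu(dx)$ vanishes on $\mathbb R$, hence at $z=i$. The Fourier transform of $\nu$ is therefore zero, so $\psi=0$.

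*(iii) implies (i).* Suppose that (i) fails. Then for some rational $s<T$ the event
$$A=\{X\text{ stays in a line on }[s,s+\eta]\text{ for some }\eta>0\}$$
has positive probability. It belongs to $\mathcal F_s$ by right-continuity. By (5), $X$ is constant on no interval, so on $A$ the line is unique. Choose an $\mathcal F_s$-measurable unit vector $\sigma$ giving its direction on $A$, and put
$$\zeta=\inf\{t>s:X_{s,t}\notin\mathbb R\sigma\}\wedge T.$$
Then $\zeta>s$ on $A$.

The martingale $\langle\sigma,X_{s,t\wedge\zeta}\rangle$, $t\ge s$, has quadratic variation $\rho_{s,t\wedge\zeta}$. By the Dambis–Dubins–Schwarz theorem [16, V.1.7], it equals $\beta(\rho_{s,t\wedge\zeta})$, where $\beta$ is a Brownian motion independent of $\mathcal F_s$ on an extension of the space. By (1),
$$S_{0,t}=S_{0,s}\exp\big(\beta(u)\sigma-\tfrac12u\sigma^2\big),\qquad u=\rho_{s,t},\quad s\le t\le\zeta.\tag{6}$$

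Take $\pi_0=0$ and $\pi=\int_0^T\langle H_t,dX_t\rangle$, where
$$H_t=1_{(s,\zeta]}(t)\,\tanh\big(\beta(\rho_{s,t}/2)\big)\,\sigma .$$
This strategy is bounded, and it is predictable because it uses only earlier values of $X$. Thus $\mathcal R^*=0$.

If (iii) held, there would be bounded Borel functions $f_n$ with
$$\mathbb E\int_s^\zeta\big(\langle f_n(S_{0,t}),\sigma\rangle-\tanh\beta(\rho_{s,t}/2)\big)^2\,d\rho_t\to0 .$$
Change variables to $u$, use (6), and pass to an almost everywhere convergent subsequence. We obtain a Borel function $g$ such that
$$\tanh\beta(u/2)=g\big(S_{0,s},\sigma,u,\beta(u)\big)$$
on a set of positive $\mathbb P\otimes du$ measure. For each fixed $u>0$, however, this equality has probability zero: given $\mathcal F_s$ and $\beta(u)$, the variable $\beta(u/2)$ is a non-degenerate Gaussian. This contradicts Fubini's theorem. ∎

**Remark.** In a driftless Black–Scholes market whose covariance matrix has rank at least two, the kernel $K$ reaches the optimal error with no time coordinate. With a single asset there is a payoff for which no kernel built from the un-augmented Itô signature can do so.

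## 5 Conclusion

Apart from the parametrisation, the Itô signature forgets exactly two things: tree-like pieces, which carry no quadratic variation, and the details of motion along a straight line. Everything else, including the evolution of the quadratic variation, is determined by its terminal value. Under (5), straight motion is the only obstruction to optimal hedging from this information. Our proofs rely on continuity of the paths and monotonicity of the bracket, and we make no claim about paths with jumps or non-monotone brackets.

## Appendix A. Rough Paths Primer

A continuous multiplicative functional of degree two has finite $p$-variation if and only if, for some continuous strictly increasing $w$,
$$|X_{s,t}|\le w_{s,t}^{1/p},\qquad|\mathbb X_{s,t}|\le w_{s,t}^{2/p},\qquad\text{where }w_{s,t}=w_t-w_s .$$
Lyons' extension theorem [14, Thm. 3.7] provides a multiplicative extension $S$ with values in $T((V))$ and
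$$|S^n_{s,t}|\le C^n\,w_{s,t}^{n/p}/\Gamma(1+n/p).\tag{7}$$
The next two lemmas are standard.

**Lemma A.1.** *Let $M$ be multiplicative and bounded at each level, with $M\approx\Xi$. Then $M_{s,t}=\lim\prod_i\Xi_{t_i,t_{i+1}}$ along partitions of $[s,t]$ of vanishing mesh. In particular, two such functionals with $M\approx M'$ are equal.*

*Proof.* Work in a truncated tensor algebra with a submultiplicative norm. Write $\Xi=M+R$, so that $r=\sum_i|R_{t_i,t_{i+1}}|\to0$. Expand the product and merge adjacent factors $M$. Its distance from $M_{s,t}$ is at most $\sum_{j\ge1}C^{j+1}r^j$, which tends to zero. ∎

**Lemma A.2.** *Two continuous non-decreasing maps $a,b$ of compact intervals onto the same interval have a common reparametrisation.*

*Proof.* In each rectangle $a^{-1}(u)\times b^{-1}(u)$, keep the increasing diagonal. The union of these diagonals is a monotone curve, which is continuously parametrised by the sum of its two coordinates. ∎

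The following is Börger's loop erasure, as used in [5, Lemma 3.2].

**Lemma A.3.** *Let $\mathbf X$ be of Itô type. Freezing its signature curve on suitable disjoint intervals $(a,b)$ with $S_{a,b}=1$ gives the signature curve of a reduced rough path of Itô type. This path is weakly geometric if $\mathbf X$ is.*

*Proof.* Consider closed sets $C\subseteq[0,T]$ containing $0$ and $T$, such that $S_{a,b}=1$ for every complementary interval $(a,b)$. By compactness and continuity, the intersection of a chain of such sets is again one. Take a minimal $C$ by Zorn's lemma, and freeze the curve on its complementary intervals.

Each increment of the new curve over $[s,t]$ is either $1$ or an old increment $S_{s',t'}$ with $s',t'\in C\cap[s,t]$. The bounds (7) therefore persist, as does positivity or vanishing of the bracket. By Lemma A.1 the new curve is a signature curve. If $S_{s',t'}=1$ with $s',t'\in C$, minimality gives $C\cap(s',t')=\emptyset$. So the new path is reduced. ∎

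A *geometric curve* is a left translate of the signature curve of a weakly geometric rough path. Concatenations and time reversals of geometric curves are geometric. We use the following form of [5, Lemma 4.6].

**Lemma A.4** (Boedihardjo–Geng–Lyons–Yang). *All reduced geometric curves from $g$ to $h$ have the same range, denoted $\operatorname{arc}(g,h)$.*

By Lemma A.3, the range of every geometric curve from $g$ to $h$ contains $\operatorname{arc}(g,h)$.

A *line* is a set $g\exp(\mathbb R\sigma)$, with $\sigma$ a unit vector. The arc between two points of a line is the corresponding segment of that line. Two lines with two common points coincide.

## Appendix B. Moments and Commutators

The first lemma is the usual argument behind time augmentation.

**Lemma B.1.** *Let $\tau$ be continuous and non-decreasing. Let $G$ be a continuous path of bounded variation with $G_0=0$, constant on every interval on which $\tau$ is constant. Then the integrals $\int_0^T\tau^k\,dG$, $k\ge0$, determine the range of $G$. If they all vanish, then $G\equiv0$.*

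*Proof.* These integrals are the moments of the image $\nu$ of $dG$ under $\tau$. They determine $\nu$, since it has compact support. The hypothesis gives $G_t=\nu((-\infty,\tau_t])$. Hence the range of $G$ is $\{\nu((-\infty,u]):u\in\mathbb R\}$. ∎

**Lemma B.2.** *(i) If $F\in V^{\otimes m}$ commutes with a non-zero vector $\sigma$, then $F\in\mathbb R\sigma^m$.*

*(ii) Let $\gamma$ be as in Section 3.2. Let $F_0:[0,T]\to V^{\otimes m}$ be continuous, and put $F_k(t)=\int_0^t[F_{k-1}(s),d\gamma_s]$. If $F_k(T)=0$ for all $k\ge1$, then $F_1\equiv0$.*

*Proof.* Given a basis $e_1,\dots,e_d$ of $V$, define the *weight* of a word as its number of letters other than $e_1$. The map $\delta F=[F,e_1]$ preserves weight. For fixed $j_1,\dots,j_n\ge2$, make the identification
$$e_1^{a_0}e_{j_1}e_1^{a_1}\cdots e_{j_n}e_1^{a_n}\ \longleftrightarrow\ z_0^{a_0}\cdots z_n^{a_n}.$$
Then $\delta$ becomes multiplication by $z_n-z_0$. So $\delta$ is injective on tensors of weight $n\ge1$. Taking $e_1=\sigma$ proves (i).

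For (ii), choose the basis with $\langle v,e_1\rangle=1$ and $\langle v,e_j\rangle=0$ for $j\ge2$. The $e_1$ coordinate of $\gamma$ is then $\tau$.

Suppose that $F_1\not\equiv0$. Let $n$ be the least weight occurring in $F_1(t)$ for some $t$, and let $G$ be the part of $F_1$ of weight $n$. A commutator $[F,x]$ with $x\in V$ has no part of weight zero, so $n\ge1$.

The letters $e_2,\dots,e_d$ raise the weight. By induction on $k$, $F_{k+1}(t)$ has no part of weight below $n$, and its part of weight $n$ is
$$\delta^k\int_0^t\frac{(\tau_t-\tau_s)^k}{k!}\,dG_s .$$
Set $t=T$. Injectivity of $\delta$ gives $\int_0^T(\tau_T-\tau_s)^k\,dG_s=0$ for all $k\ge0$. The path $G$ is constant wherever $\gamma$ is, hence wherever $\tau$ is. Lemma B.1 gives $G\equiv0$, a contradiction. ∎

## Appendix C. Taut Form Existence

We prove Theorem 1(i). Apply Lemma A.3. If the result is constant, it is taut. Otherwise, collapse its intervals of constancy, so that its signature curve is injective, and choose $w$ for this parametrisation.

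By (1), the path is straight on an interval in direction $\sigma$ exactly when its signature curve stays in one left coset of the closed abelian group
$$G_\sigma=\exp(\mathbb R\sigma+\mathbb R\sigma^2).$$
On an interval of positive length, $\sigma$ is unique up to sign. Two straight intervals whose interiors meet therefore have a straight union. So every straight interval of positive length lies in a maximal one, and the maximal ones have disjoint interiors.

Let $[a,b]$ be a maximal straight interval. If $Q_{a,b}=0$, the path is already linear there, by injectivity. If $Q_{a,b}\ne0$, replace the signature curve on $[a,b]$ by
$$\tilde S_{0,t}=S_{0,a}\exp\Big(\frac{w_{a,t}}{w_{a,b}}\big(X_{a,b}-\tfrac12Q_{a,b}\big)\Big).$$
By (1) the endpoints are unchanged. Make all these replacements simultaneously.

*The result is a rough path of Itô type.* Let $[s,t]$ lie in a modified interval $[a,b]$, and put $\theta=w_{s,t}/w_{a,b}\le1$. Since $p>2$,
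$$\theta|X_{a,b}|\le w_{s,t}^{1/p},\qquad\theta|Q_{a,b}|\le Cw_{s,t}^{2/p}.$$
Hence $|\tilde S^n_{s,t}|\le C_nw_{s,t}^{n/p}$, uniformly over the modified intervals. A general increment is a product of at most two such increments and one old increment, so it satisfies bounds of the same form. By Lemma A.1, $\tilde S$ is the extension of a rough path $\mathbf X^\circ$. Its bracket over $[s,t]\subseteq[a,b]$ is $\theta Q_{a,b}$, so the same decomposition shows that it is of Itô type.

*It is reduced.* Suppose that $\tilde S_{s,t}=1$ with $s<t$. The bracket is then constant on $[s,t]$, so $(s,t)$ meets the interior of no modified interval. Hence $S_{s,t}=1$, contradicting injectivity.

*It is linear on straight intervals.* Suppose that $\tilde S$ stays in a coset of $G_\sigma$ on $[s,t]$, with $s<t$. A modified interval whose interior meets $(s,t)$ has direction $\pm\sigma$. The old and new curves on that interval therefore lie in this same coset. It follows that the old path is straight on $[s,t]$. So $[s,t]$ lies in one of its maximal straight intervals, on which $\mathbf X^\circ$ is linear. ∎

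## Appendix D. Taut Form Uniqueness

Let $\mathbf X$ and $\mathbf Y$ be taut with the same signature. We must show that they agree up to reparametrisation. Adopt the setting of Section 3.4, and put
$$x_t=\bar S(\mathbf X)_{0,t},\qquad y_t=\bar S(\mathbf Y)_{0,t}.$$
For $u\in[0,\rho_T]$, write $\rho^{-1}(u)=[u^-,u^+]$ and call this interval a *fibre*. The set $\Sigma$ consists of the endpoints of the fibres. On each fibre, $x$ and $y$ are reduced geometric curves.

By Proposition 3, $x_t=y_t\exp(\Delta_t)$ for $t\in\Sigma$. So $\operatorname{arc}(y_t,x_t)$ is then a point or a segment of a line. Let $s,t\in\Sigma$, and let $I$ be the closed interval between them. One can travel from $y_s$ to $x_s$ along $y$, then along $\operatorname{arc}(y_t,x_t)$, and then along $x$. By Appendix A,
$$\operatorname{arc}(y_s,x_s)\subseteq y(I)\cup\operatorname{arc}(y_t,x_t)\cup x(I).\tag{8}$$

**Step 1.** *If $\Delta_{u^+}\neq0$, both paths are straight in the direction of $\Delta_{u^+}$ on some interval $[u^+,t_1]$ with $\rho_{t_1}>u$. The symmetric statement holds to the left of $u^-$.*

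Write $t_0=u^+$ and $\Delta_{t_0}=\ell\sigma$, with $\ell>0$ and $|\sigma|=1$. Let $L=y_{t_0}\exp(\mathbb R\sigma)$. Since $\Delta_T=0$, we have $t_0<T$, and $\Sigma$ accumulates at $t_0$ from the right. Choose $t_1>t_0$ in $\Sigma$ such that $|X_{t_0,t}|<\ell/3$ and $|Y_{t_0,t}|<\ell/3$ on $[t_0,t_1]$.

Looking at level one, we see that neither $x$ nor $y$ meets the middle third of $\operatorname{arc}(y_{t_0},x_{t_0})$ during $[t_0,t_1]$. By (8), this middle third lies in $\operatorname{arc}(y_t,x_t)$ for every $t\in\Sigma\cap[t_0,t_1]$. For these $t$, therefore, $x_t,y_t\in L$, and $\Delta_t$ is a non-zero multiple of $\sigma$.

On each fibre contained in $[t_0,t_1]$, the curves $x$ and $y$ are reduced with endpoints in $L$, so they stay in $L$. Thus they stay in $L$ throughout $[t_0,t_1]$. Proposition 3(ii) gives $dQ=\sigma^2d\rho$ on this interval. Hence both paths are straight there. The argument to the left of $u^-$ is the same, using $\Delta_0=0$.

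**Step 2.** *If $\Delta_{u^+}\ne0$ or $\Delta_{u^-}\ne0$, both paths are constant on $[u^-,u^+]$.*

We treat the first case, with the notation of Step 1; the second is symmetric. Suppose that $x_s\in L$ for some $s\in[u^-,u^+]$. Being reduced, $x$ stays in $L$ on $[s,u^+]$. Then $\mathbf X$ is straight on $[s,t_1]$, hence linear there by tautness. As $Q_{s,u^+}=0$ and $Q_{s,t_1}\neq0$, linearity forces $\mathbf X$ to be constant on $[s,u^+]$. The same holds for $y$ and $\mathbf Y$.

In particular, on the fibre $x$ meets $L$ only at $x_{u^+}$, and $y$ meets $L$ only at $y_{u^+}$. By (8), the interior of the segment $\operatorname{arc}(y_{u^+},x_{u^+})$ lies in $\operatorname{arc}(y_{u^-},x_{u^-})$. So $x_{u^-},y_{u^-}\in L$, and the previous paragraph applies with $s=u^-$.

**Step 3.** *$\Delta$ vanishes on $\Sigma$.*

By Step 2, $\Delta_{u^-}=\Delta_{u^+}$ for every $u$. Call this common value $\psi(u)$. The map $u\mapsto u^-$ is left-continuous and $u\mapsto u^+$ is right-continuous, so $\psi$ is continuous. It vanishes at $0$ and at $\rho_T$.

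Suppose that $\psi(u)\ne0$. By Steps 1 and 2, both paths are straight on an interval whose image under $\rho$ is a neighbourhood of $u$. They are linear on it by tautness, so $X_t$ and $Y_t$ are affine functions of $\rho_t$ there. Hence $\psi$ is affine near $u$.

It follows that $\psi$ is affine on each component of $\{\psi\neq0\}$. It also vanishes at both ends of such a component, so there are none.

**Step 4.** By Step 3 and Proposition 3(i), $S(\mathbf X)_{0,t}=S(\mathbf Y)_{0,t}$ for all $t\in\Sigma$. On each fibre, these two signature curves are reduced geometric curves with the same endpoints. By Lemma A.4 they have the same range on each fibre, and hence on $[0,T]$.

After its intervals of constancy are collapsed, each signature curve is injective or a single point. Two injective curves with the same range and starting point differ by an increasing homeomorphism of time. By Lemma A.2, $\mathbf X$ and $\mathbf Y$ agree up to reparametrisation. ∎
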